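# When an Extra Driver Hurts: A Fibonacci Law for Index Allocation of a Shared Driver Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Dark stores that share a driver pool can divide it by ranking their marginal drivers by a Whittle-type index. We ask what this policy does with one unplanned driver who works a single hour. In the backlog model of Gerum et al. (2026), with ties broken in a fixed order, the answer turns on the number $v$ of orders a driver delivers per hour. If $v=1$, the index has a closed form, the extra driver changes the backlog by at most one order, and expected profit never falls. If $v\ge2$, the change can spread. After $n$ further hours the backlog differs at no more than $F_{n+2}$ stores, and for every $v\ge2$ there are instances that attain this Fibonacci bound. For independent stores with bounded demand, the expected spread stays bounded while every store, with and without the extra driver, has conditional probability at most $\rho<(\sqrt5-1)/2$ of ending each hour with a backlog. For every $\rho$ above this threshold it can grow exponentially. Finally, for every $v\ge2$ we construct networks of $L$ stores with deterministic demand on which the index policy is exactly optimal, yet one extra driver-hour starts an oscillation that costs order $LT$ over $T\gg\log L$ hours.

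## 1. Introduction

A quick-commerce operator fixes its roster before the day begins, and the day rarely follows it exactly. A courier stays an hour late, or another misses the start of a shift. In a city with hundreds of drivers on duty, one driver-hour looks too small to matter, and an additional one looks harmless.

Whether this is so depends on how the pool is divided. Gerum et al. (2026) model each dark store as a backlog queue whose demand follows a latent regime. They prove that a store never wants more drivers when drivers become more expensive. Each marginal driver therefore has a priority index, and the pool is assigned down the resulting ranking.

A driver in this model delivers up to $v$ orders per hour, with $v=2$ in their calibration. A spare driver may thus leave partly loaded, carrying an order that would otherwise have filled a later trip. The store's remaining orders are then grouped differently, and it asks for drivers in different hours. Those requests displace drivers at other stores, whose orders are regrouped in turn. We ask how far this can go and whether the firm can end up worse off.

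We make three contributions. The first is the exact worst-case spread. For $v=1$ the effect never exceeds one order and never lowers expected profit. For $v\ge2$, the largest number of stores whose backlog can differ $n$ hours later is the Fibonacci number $F_{n+2}$.

The second is a sharp service level that contains the spread. Let $\varphi=(1+\sqrt5)/2$. For independent stores with bounded demand, the expected spread is bounded, uniformly in the network size and the horizon, while every store's conditional probability of clearing its queue stays a fixed amount above $1-1/\varphi\approx38.2\%$. The condition must hold both with and without the extra driver. No level below $1-1/\varphi$ suffices.

The third is that the harm can last. For every $v\ge2$ we give deterministic instances in which the index policy is optimal and one extra driver-hour costs, after a short delay, a fixed amount per store-hour on average for the rest of the horizon. Our lower bounds use designed demand patterns, and we make no claim about their frequency in practice.

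Section 2 discusses related work and Section 3 sets out the model. Section 4 derives the structure of the index. Section 5 gives the network results, and Section 6 closes. All proofs are in Appendix A.

## 2. Literature Review

Three lines of work bear on the question: index policies in large systems, capacity anomalies, and batch ordering.

The index policy of Whittle (1988) is asymptotically optimal when its fluid dynamics have a global attractor, and can fail otherwise (Weber and Weiss, 1990). Hodge and Glazebrook (2015) treat multiple actions, Gast et al. (2023) obtain exponential rates, and Hong et al. (2024) isolate the role of local stability. Over a finite horizon, Ghosh et al. (2023) show that indexability does not prevent large losses. Brown and Smith (2020) prove asymptotic optimality of a Lagrangian index policy by comparing it with the relaxed solution, with a bound that is exponential in the horizon. We borrow that comparison for Corollary 1. Fu et al. (2026) prove finite-horizon concentration for a broad class of Lipschitz policies. It is therefore known that index policies can oscillate and that general error bounds can compound. What we add, for the driver model, is the exact amplification on finite networks and the threshold at which it stops.

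That more capacity can hurt a greedy rule is classical for list scheduling (Graham, 1969) and paging (Bélády et al., 1969). Theorem 5 is an anomaly of this kind in which the added capacity lasts one period and the loss does not end with it. We know of no earlier study of this effect for driver indices.

The single-store structure in Section 4 is akin to the batch-ordering policies of Veinott (1965) and builds on the translation identity of Gerum et al. (2026, Lemma 2). The constant $1/\varphi$ is also the radius of the zero-free disc for power series with constant term one and other coefficients in $[0,1]$ (Odlyzko and Poonen, 1993; Solomyak, 1994). That fact suggested the growth rate, through a linearization of the allocation dynamics. Our proofs do not use it.

## 3. Problem Description

There are $L$ stores and hours $t=0,\dots,T-1$. A store with backlog $s_t$ receives $a_t\in\mathbb Z_{\ge0}$ drivers, observes demand $x_t\in\{0,\dots,x_{\max}\}$, and moves to
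$$s_{t+1}=(s_t+x_t-va_t)^+,\qquad s_0=0.$$
Demand is generated by a finite hidden Markov chain with hour-dependent emissions. It is unaffected by staffing and independent across stores, whose demand models may differ. Each store keeps a Bayesian belief $\mathbf b_t$ about its regime.

A delivered order earns the margin $q$, a driver-hour costs $c_a$, a carried order costs $c_b$ per hour, and an order left at closing costs $c_{\rm lost}$. As in Gerum et al. (2026), these parameters are common to all stores, with $c_{\rm lost}>c_b>q>0$ and $vq>c_a>0$. Their calibration is $v=2$, $q=c_a=15$, $c_b=18$ and $c_{\rm lost}=25$.

Let $a^*(\lambda)$ be the smallest optimal action of an isolated store that pays $c_a+\lambda$ per driver-hour. We use one result of Gerum et al. (2026, Theorem 2), namely *indexability*: in every hour and state, $a^*(\lambda)$ is non-increasing in $\lambda\ge0$.

A store's *request* for its $j$-th driver has index $\inf\{\lambda\ge0:a^*(\lambda)<j\}$. Given a roster $N=(N_t)$, the *index policy* admits requests of positive index in decreasing order of index, until they run out or $N_t$ have been admitted. Ties go to the lower store number and then to the lower $j$. We write $\Pi(N)$ for its expected profit.

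We compare two runs of this policy on the same demand path. The *base run* uses $N$ and its variables carry primes. The *augmented run* uses the roster $N^+$, which has one more driver in hour $\tau$ only. The *spread* after $n$ further hours is
$$D_n=\sum_{\ell=1}^L\left\lceil\frac{|s_{\ell,\tau+n+1}-s'_{\ell,\tau+n+1}|}{v}\right\rceil .$$
It measures the difference in driver loads, and it is at least the number of stores whose backlogs differ. Throughout, $F_1=F_2=1$, $F_{n+2}=F_{n+1}+F_n$, and $\kappa=\lceil x_{\max}/v\rceil\ge1$.

## 4. Single-Store Formulation

### 4.1 Value Function

Set $h_t=c_b$ for $t<T-1$ and $h_{T-1}=q+c_{\rm lost}$. Let $m_t=v\sum_{u=t}^{T-1}h_u$, so that $m_T=0$. At driver cost $c=c_a+\lambda$, a store's profit is $q\sum_tx_t-\sum_t(ca_t+h_ts_{t+1})$, and only the second sum depends on the policy.

Call $y=va-s$ the store's *position*. It is the capacity left for new orders, and the next backlog is $(x_t-y)^+$. The minimal cost-to-go satisfies $W_T=0$ and
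$$W_t(s,\mathbf b)=\min_{a\ge0}\{ca+G_t(va-s,\mathbf b)\},$$
$$G_t(y,\mathbf b)=\mathbb E\big[h_t(x_t-y)^++W_{t+1}\big((x_t-y)^+,\mathbf b_{t+1}\big)\,\big|\,\mathbf b_t=\mathbf b\big].$$
We suppress the belief and write $\mathbb P_t$ for probability given the demand observed before hour $t$. The $j$-th request has position $y=vj-s$, and its *saving* is $\Delta_t(y;c)=G_t(y-v)-G_t(y)$.

### 4.2 Structural Properties of the Index

Define the strictly increasing function
$$\Gamma_t(u)=\min\Big\{\frac{vh_tu}{1-u},\ m_tu\Big\}\quad(0\le u<1),\qquad\Gamma_t(1)=m_t .$$

**Theorem 1 (Form of the Index).** *Given the store, hour and belief, the index of a request is a non-increasing function $\Lambda_t(y)$ of its position, and*
$$\big[\Gamma_t(\mathbb P_t(x_t\ge y))-c_a\big]^+\le\Lambda_t(y)\le\big[\Gamma_t(\mathbb P_t(x_t>y-v))-c_a\big]^+ .$$

The proof is in Appendix A.1.

The two probabilities are the chances that the driver is fully used and used at all. They coincide when $v=1$, and the index is then known without solving a dynamic program. The policy simply sends each driver where an order is most likely to be waiting in the coming hour. For $v\ge2$, looking further ahead matters only through partly loaded trips.

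## 5. Multi-Store Response to an Extra Driver

### 5.1 Illustrative Allocation

Take two stores with known demand and the calibration of Section 3. The last two rows show where the driver goes and how many orders are delivered.

| Hour | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Orders at A | 1 | 0 | 1 | 1 | 0 | 1 | 0 | 0 |
| Orders at B | 0 | 0 | 1 | 0 | 1 | 1 | 0 | 1 |
| Roster $N_t$ | 0 | 0 | 1 | 0 | 1 | 1 | 0 | 1 |
| Base run | | | A: 2 | | B: 2 | A: 2 | | B: 2 |
| Extra driver in hour 0 | A: 1 | | B: 1 | | A: 2 | B: 2 | | A: 1 |

Full loads outrank single orders, so every trip in the base run is full. The extra driver takes A's first order. In hour 2 each store then has a single order. At $c=30$ the savings are 18 for A and 48 for B, so B has the higher index. In hour 7 two single orders compete for one driver, and one is lost. The firm saves 36 in waiting costs, pays 15 in wages and loses 40 on the undelivered order. Profit falls by 19.

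### 5.2 Spread of the Disturbance

**Theorem 2 (Fibonacci Bound).**

1. *If $v=1$, then on every demand path $D_n\le1$ and no store has a larger backlog in the augmented run. Moreover, $\Pi(N^+)\ge\Pi(N)$.*
2. *For every $v$, on every demand path, $D_n\le F_{n+2}$.*

The proof is in Appendix A.2.

Each disturbed store can displace one more driver per hour, which suggests that the spread could double. It cannot do so repeatedly, because disturbances have a sign. Stores with less backlog release drivers, stores with more backlog claim them, and the rest of the network feels only the difference. The proof counts the two kinds separately and shows that only one count can grow in any hour.

### 5.3 A Critical Service Level

A store forgets the disturbance once it clears its queue in both runs. Call hour $t$ *$\rho$-safe* if, after the allocation, every store has $\mathbb P_t(x_{\ell,t}>y_{\ell,t})\le\rho$ in both runs. Let $E_n$ be the event that hours $\tau,\dots,\tau+n$ are all $\rho$-safe.

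**Theorem 3 (Containment).** *If $\rho<1/\varphi$, then for every $L$, $T$ and $n$,*
$$\mathbb E\big[D_n\mathbf 1_{E_n}\big]\le\frac{\kappa}{(1-\rho\varphi)^2}.$$

The proof is in Appendix A.3.

Safety can be read from the cutoff price. Suppose no emission puts mass above $\beta\le\rho$ on any $v-1$ consecutive values, and every refused request has index at most $\Gamma_t(\rho-\beta)-c_a$. Theorem 1, applied to a store's first refused request, gives $\mathbb P_t(x_t\ge y+v)\le\rho-\beta$, and hence $\mathbb P_t(x_t>y)\le\rho$. In the calibration above, with $\beta=0.1$, an hour is $0.6$-safe whenever neither run refuses an index above 21.

One family of instances shows that Theorems 2 and 3 are both sharp.

**Theorem 4 (Sharpness).** *Let $v\ge2$, $0<\rho<1$ and $c_a<\rho c_b$. For every $n\ge0$ there is an instance with $(3^{n+1}-1)/2$ stores, $x_{\max}<2v$ and $\tau=0$, in which hours $0,\dots,n$ are surely $\rho$-safe and*
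$$\mathbb E D_n=\rho^{n+1}F_{n+2}.$$
*With positive probability, exactly $F_{n+2}$ stores have different backlogs in the two runs after hour $n$.*

The proof is in Appendix A.4.

Since $F_{n+2}\ge\varphi^n$, the expected spread in these instances grows exponentially whenever $\rho>1/\varphi$.

### 5.4 Lasting Loss

A large spread could be a harmless exchange of equally good allocations. The next result shows that it can also be expensive.

**Theorem 5 (Lasting Loss).** *Let $v\ge2$, let $L$ be a positive multiple of 42, and let $T\ge19$. For any cost parameters allowed in Section 3, there are deterministic demands and a roster $N$ with the following properties.*

1. *In hours $5,\dots,T-14$ the roster and total demand are constant, and demand is $6/7$ of the pool's capacity.*
2. *With roster $N$, the index policy is optimal among all policies.*
3. *With one extra driver in hour 0,*
$$\Pi(N^+)\le\Pi(N)+4vc_b-\frac{c_b\lfloor v/2\rfloor}{84}\,L\,\big(T-15-3\log_2L\big).$$

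The proof is in Appendix A.5.

The disturbance grows geometrically until it reaches a fixed fraction of the stores. From then on the policy spends too many drivers on partly loaded trips in even hours and runs short in odd hours. Total demand and the roster are flat, so these rush hours are produced by the policy. Sending the extra driver home would have avoided the whole loss.

### 5.5 Consequence for the Duality Gap

For $\lambda\ge0$, the Lagrangian bound $\mathcal L(\lambda;N)$ is the sum of the stores' optimal expected profits at driver cost $c_a+\lambda$, plus $\lambda\sum_tN_t$. No policy that respects $N$ earns more.

Consider the following optimal solution of the relaxation. In hour $t$ every store takes its requests of index above $\lambda$. Stores numbered up to some fixed $\ell_t\ge0$ also take those of positive index equal to $\lambda$. Let $Z_t$ be the number of drivers used, and put $\sigma=\max_t\mathbb E|Z_t-N_t|$.

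**Corollary 1.** *Let $C_T=T(T+1)/2$ if $v=1$, and $C_T=F_{T+5}$ otherwise. Then*
$$\mathcal L(\lambda;N)-\Pi(N)\le\sigma\big[(c_a+\lambda)T+v(q+c_{\rm lost})C_T\big].$$
*If $|N_t-\mathbb EZ_t|\le1$ for all $t$, then $\sigma\le1+(\kappa+1)\sqrt L$. For $v\ge2$, $C_T$ cannot be replaced by a subexponential function of $T$.*

The proof is in Appendix A.6.

Gerum et al. (2026) leave open whether their policy is asymptotically optimal. For rosters that match the relaxation at a single bounded price, it is so over any fixed horizon, with a loss per store of $O(L^{-1/2})$. For $v\ge2$, Theorem 5 shows that this convergence is not uniform in the horizon, even per store-hour.

## 6. Conclusions

The response of the index policy to a small roster change is decided by driver capacity. With one order per driver, an extra driver is harmless and the effect stays within one order. With two or more, the effect can spread at exactly the Fibonacci rate and can impose a lasting loss on the network. A service level bounded away from 38.2% from above, in both runs, keeps the expected spread bounded.

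Two questions remain. We do not know whether log-normal emissions can produce exponential spread when the pool is scarce. We also do not know whether the base $\varphi$ is best possible for the profit bound in Corollary 1, as it is for the spread.

## Appendix A. Proofs

### A.1 The index

**Lemma 1.** *Fix $c>0$ and let $\gamma_t=vh_t+\min\{c,m_{t+1}\}$. In every hour and at every belief:*

*(a) $W_t$ is non-decreasing, and $W_t(s+v)-W_t(s)=\min\{c,m_t\}$.*

*(b) $\Delta_t(y;c)$ is non-increasing in $y$, and $\gamma_t\mathbb P_t(x_t\ge y)\le\Delta_t(y;c)\le\gamma_t\mathbb P_t(x_t>y-v)$.*

*(c) The smallest optimal action is at least $j\ge1$ if and only if $\Delta_t(vj-s;c)>c$.*

*Proof.* Part (a) holds at $T$. Assume it at $t+1$. Fix $x_t$, and hence the next belief, and let $J(z)=h_tz^++W_{t+1}(z^+)$. The difference $J(z+v)-J(z)$ equals $0$ for $z\le-v$, equals $J(z+v)-J(0)$ for $-v\le z\le0$, and equals $\gamma_t$ for $z\ge0$. It is therefore non-decreasing. Setting $z=x_t-y$ and averaging gives (b). The objective defining $W_t$ is then convex in $a$, which gives (c).

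Since $G_t$ is non-increasing, $W_t$ is non-decreasing. Separating $a=0$ from $a\ge1$ and using $\Delta_t(-s;c)=\gamma_t$ gives
$$W_t(s+v)=\min\{\gamma_t+G_t(-s),\ c+W_t(s)\}.$$
If $\gamma_t\le c$, then $W_t(s)=G_t(-s)$ by (b) and (c), so the increment is $\gamma_t$. Otherwise it is $c$, because $G_t(-s)\ge W_t(s)$. As $\min\{c,\gamma_t\}=\min\{c,m_t\}$, (a) follows. ∎

*Proof of Theorem 1.* By Lemma 1(c), the index is
$$\Lambda_t(y)=\inf\{\lambda\ge0:\Delta_t(y;c_a+\lambda)\le c_a+\lambda\},$$
which is non-increasing in $y$ by (b). For $u\in[0,1]$ we have $\gamma_tu=\min\{(vh_t+c)u,\ m_tu\}$. Thus $\gamma_tu\le c$ if and only if $c\ge\Gamma_t(u)$. Both bounds now follow from (b). ∎

The saving is continuous in $c$. Together with indexability, this gives, for $c\ge c_a$,
$$\Lambda_t(y)>c-c_a\iff\Delta_t(y;c)>c.\tag{1}$$
It also shows that a request of positive index exactly $c-c_a$ has saving exactly $c$.

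### A.2 The Fibonacci bound

Fix an hour. For $d\in\mathbb Z^L$ define
$$P(d)=\sum_\ell\lceil d_\ell^+/v\rceil,\qquad Q(d)=\sum_\ell\lceil d_\ell^-/v\rceil .$$
Let $d=s'-s$ be the backlog difference before the allocation, and let $\hat d=y-y'=d+v(a-a')$ be the position difference after it. Write $P,Q$ for the counts of $d$ and $\hat P,\hat Q$ for those of $\hat d$.

The next backlog difference at store $\ell$ is $(x_\ell-y'_\ell)^+-(x_\ell-y_\ell)^+$, which lies between $0$ and $\hat d_\ell$. Demand therefore increases neither count.

**Lemma 2.** *In an hour in which both runs have the same pool, either*
$$\hat P\le P\ \text{ and }\ \hat Q\le P+Q,\qquad\text{or}\qquad\hat Q\le Q\ \text{ and }\ \hat P\le P+Q.$$
*If $v=1$, then $\hat P\le P$ and $\hat Q\le Q$.*

*Proof.* Order all pairs (store, position) by decreasing index, then by store number, then by increasing position. Beliefs depend only on demand, so both runs share this order. By Theorem 1, smaller positions come first within a store. Each run admits an initial segment of its own requests.

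Say that the augmented run *lags* at $\ell$ if $y_\ell+v\le y'_\ell$ and $a'_\ell\ge1$. Define lagging of the base run symmetrically. If the augmented run lagged at $\ell$ and the base run lagged at $k$, we would have
$$(\ell,y_\ell+v)\preceq(\ell,y'_\ell)\prec(k,y'_k+v)\preceq(k,y_k)\prec(\ell,y_\ell+v),$$
where each strict step compares an admitted and a refused request of one run. This is impossible, so at most one run lags anywhere.

A run that lags has refused a request of positive index, so it uses the whole pool. Hence one of the runs lags nowhere and uses no more drivers than the other. By symmetry, suppose it is the augmented run. Every store then falls into one of two cases.

- If $\hat d_\ell>-v$, then $\lceil\hat d_\ell^+/v\rceil=\lceil\hat d_\ell/v\rceil=\lceil d_\ell/v\rceil+a_\ell-a'_\ell$. Also $\lceil\hat d_\ell^-/v\rceil\le1$, with equality only if $v$ does not divide $d_\ell$.
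- If $\hat d_\ell\le-v$, then $a'_\ell=0$. Hence $a_\ell-a'_\ell\ge0$ and $d_\ell\le\hat d_\ell<0$.

In both cases,
$$\lceil\hat d_\ell^+/v\rceil\le\lceil d_\ell^+/v\rceil+a_\ell-a'_\ell,\qquad\lceil\hat d_\ell^-/v\rceil\le\lceil|d_\ell|/v\rceil .$$
Summing over stores and using $\sum_\ell(a_\ell-a'_\ell)\le0$ gives the first alternative. If $v=1$, both cases also give $\hat d_\ell^-\le d_\ell^-$, so $\hat Q\le Q$. ∎

*Proof of Theorem 2.* In hour $\tau$ the runs have the same requests, and the augmented run admits at most one more. Thus $\hat P\le1$ and $\hat Q=0$.

After hour $\tau+n$ we have $D_n=P+Q$. Let $X_n=\max\{P,Q\}$ at that time. Then $X_0,D_0\le1$, and Lemma 2 gives
$$X_{n+1}\le D_n,\qquad D_{n+1}\le D_n+X_n .$$
By induction, $X_n\le F_{n+1}$ and $D_n\le F_{n+2}$. This proves part 2.

For $v=1$, Lemma 2 keeps the first count at most one and the second at zero. Hence $D_n\le1$, and $s\le s'$ and $y\ge y'$ at every store in every hour.

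To compare profits, substitute $a_t=y_t+s_t$. Since $m_{t+1}>c_a$ for $t<T-1$, a store's cost becomes
$$\sum_t\big[c_ay_t+\gamma_t(x_t-y_t)^+\big],$$
with $\gamma_t$ evaluated at $c=c_a$. Raising the position from $k-1$ to $k$ changes the conditional mean of the $t$-th term by
$$c_a-\gamma_t\mathbb P_t(x_t\ge k)=c_a-\Delta_t(k;c_a).$$
By (1), this is negative when $\Lambda_t(k)>0$. The augmented position $y_t$ either belongs to an admitted request or is at most zero, in which case its index is $m_t-c_a>0$. So $\Lambda_t(k)>0$ for all $k\le y_t$. Every term therefore has conditional mean no larger at $y_t$ than at $y'_t$, and $\Pi(N^+)\ge\Pi(N)$. ∎

### A.3 Containment

*Proof of Theorem 3.* Let $\Phi=P+Q+\max\{P,Q\}/\varphi$. Write $\Phi_n$ for its value after hour $\tau+n$, and $\hat\Phi_n$ for its value just after that hour's allocation. Then $\hat\Phi_0\le\varphi$. For $n\ge1$, Lemma 2 and $1+1/\varphi=\varphi$ give
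$$\hat\Phi_n\le D_{n-1}+X_{n-1}+D_{n-1}/\varphi=\varphi\Phi_{n-1}.$$

Condition on the demand before hour $\tau+n$, which determines $E_n$, and suppose $E_n$ holds. The difference at store $\ell$ vanishes unless $x_\ell>\min\{y_\ell,y'_\ell\}$, an event of probability at most $\rho$. The end-of-hour counts $P,Q$ thus have conditional means $\bar P\le\rho\hat P$ and $\bar Q\le\rho\hat Q$.

Safety forces all positions to be non-negative, so the new backlogs are at most $x_{\max}$. Hence $P$ is a sum of conditionally independent terms in $[0,\kappa]$, and its conditional variance is at most $\kappa\bar P$. The conditional mean of $(P-\bar P)^+$ is then at most $\frac12\sqrt{\kappa\bar P}$, and likewise for $Q$. Since
$$\max\{P,Q\}\le\max\{\bar P,\bar Q\}+(P-\bar P)^++(Q-\bar Q)^+,$$
the conditional mean of $\Phi_n$ is at most $\rho\hat\Phi_n+(\kappa\rho\hat\Phi_n)^{1/2}$.

Put $\mu_n=\mathbb E[\Phi_n\mathbf 1_{E_n}]$. Using $E_n\subseteq E_{n-1}$, $\rho\varphi<1$ and Jensen's inequality,
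$$\mu_n\le\rho\varphi\,\mu_{n-1}+\sqrt{\kappa\mu_{n-1}}\qquad(n\ge1).$$
The right side is increasing in $\mu_{n-1}$ and has the fixed point $\kappa/(1-\rho\varphi)^2\ge1$. At most one store differs in hour $\tau$, so $\mu_0\le\rho\varphi<1$. Thus $\mu_n$ never exceeds the fixed point, and $D_n\le\Phi_n$ completes the proof. ∎

### A.4 Sharpness

Let $w=\lceil v/2\rceil$ and $\bar w=\lfloor v/2\rfloor$. Both constructions use *lot streams*. In each hour of its stream, an active store stays active with probability $\rho$ and then receives $B+z_t$ orders, where the *lot* $z_t\in\{0,w,\bar w\}$ is known in advance. Otherwise it receives nothing from that hour on. We take $B=v$ when $\rho<1$ and $B=0$ when $\rho=1$. This fits Section 3, with the store's lifetime as a hidden regime that never changes.

Consider an active store with $s<v$ and $r=s+z_t\le v$. Its first $B/v$ requests are called *full*. The next is also full if $r=v$, and is *partial of size $r$* if $0<r<v$. By Theorem 1, full requests have index at least $\Gamma_t(\rho)-c_a$, and requests that are neither full nor partial have index zero.

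**Lemma 3.** *For $t<T-1$, the saving of a partial request of size $r$ is*
$$\delta_t(r)=\rho(c_br+\psi),\qquad\psi=W_{t+1}(r)-W_{t+1}(0)\in[0,c],$$
*where $W_{t+1}$ is evaluated for a store that stayed active. If the stream includes hour $t+1$ and $c<\Gamma_{t+1}(\rho)$, then*
$$\psi=\begin{cases}\min\{c,\delta_{t+1}(r)\}&\text{if }z_{t+1}=0,\\ \big(c-\delta_{t+1}(v-r)\big)^+&\text{if }z_{t+1}=v-r.\end{cases}$$

*Proof.* If the store turns inactive, its first driver clears the backlog and the request saves nothing. Otherwise the request reduces the next backlog from $r$ to $0$. The range of $\psi$ follows from Lemma 1(a).

In hour $t+1$ it is optimal to take all full requests. If $z_{t+1}=0$, the leftover creates one partial request, which is either taken at cost $c$ or declined at cost $\delta_{t+1}(r)$. If $z_{t+1}=v-r$, the store with the leftover takes $B/v+1$ drivers and ends empty. The store without it can do the same, or decline the last driver and gain $c-\delta_{t+1}(v-r)$. ∎

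*Proof of Theorem 4.* For $j=0,\dots,n$, cohort $j$ has $3^j$ stores whose streams start in hour $j$. The lots are
$$w,\bar w,w,\bar w,\dots\quad(j=0),\qquad\qquad w,0,\bar w,w,\bar w,\dots\quad(j\ge1).$$
Each stream ends with one of its entries $w$, in hour $n+3$ or $n+4$. There is no demand outside the streams. Take $T\ge n+5+1/(1-\rho)$. For $t\le n+5$ we then have $m_t\ge vc_b/(1-\rho)$ and $\Gamma_t(\rho)=\rho vc_b/(1-\rho)$. For $j\ge1$, call the partial request of a cohort-$j$ store in hour $j$ its *opening* request.

We first determine the ranking. Put
$$c_0=\frac{\rho c_b(w-\rho\bar w)}{1-\rho},\qquad c_1=\frac{\rho c_bw}{1-\rho}.$$
Then $c_a<\rho c_bw\le c_0<c_1<\Gamma_t(\rho)$. Every partial request has saving at least $\rho c_b>c_a$, so its index is positive. At $c=c_1$ its saving is at most $\rho(c_bw+c_1)=c_1$, so it ranks strictly below every full request.

Now take $c=c_0$ and apply Lemma 3 backward along a stream.

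- After the last lot, $\psi=\min\{c_0,wm_{t+1}/v\}=c_0$. The last lot thus has saving $\rho(c_bw+c_0)>c_0$.
- A lot $\bar w$ followed by a saving of at least $c_0$ has saving $\rho c_b\bar w\le c_0$.
- A request of size $w$ in the hour before a lot $\bar w$ has saving $\rho(c_bw+c_0-\rho c_b\bar w)=c_0$.
- An opening request is followed by a zero lot and a saving of $c_0$, so it has saving $\rho(c_bw+c_0)>c_0$.

By (1), in each hour $1,\dots,n$ the full requests come first, then the opening requests, and then all other partial requests.

Set $N_0=1$ and $N_t=2\cdot3^t$ for $1\le t\le n$, with any roster afterward. In hour 0 only the augmented run admits the partial request. In hour $t\ge1$, cohort $t$ makes $3^t$ full requests, and the older cohorts make some number $R_t\le2\sum_{j<t}3^j<3^t$. Each run therefore admits all full requests, the first $3^t-R_t$ opening requests in store order, and nothing else. Every active store has backlog below $v$ and gets a driver, so it ends the hour empty if it turns inactive. These hours are therefore $\rho$-safe.

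Call a store *split* if exactly one run admits the partial request in the first hour of its stream. All other stores evolve identically in the two runs. While a split store stays active, it ends each hour with a leftover in exactly one run. A split store of cohort $j\ge1$ makes a second full request in the refusing run in hours $j+2,j+4,\dots$, and in the admitting run in hours $j+3,j+5,\dots$. The store of cohort 0 does so in the base run in odd hours, and in the augmented run in positive even hours.

We claim that the refusing run for cohort $t\ge1$ is the base run when $t$ is odd and the augmented run when $t$ is even. If this holds for earlier cohorts, then in hour $t$ all second full requests of split stores fall in the run named by the claim. That run admits correspondingly fewer opening requests, which proves the claim.

The same argument shows that the number $H_t$ of split stores in cohort $t$ equals the number of split stores from cohort 0 and cohorts $1,\dots,t-2$ that are active at the start of hour $t$. Whether a store is split is independent of its own lifetime. Therefore
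$$\mathbb EH_t=\rho^t+\sum_{j=1}^{t-2}\rho^{t-j}\,\mathbb EH_j .$$
Since $1+\sum_{j=1}^{t-2}F_j=F_t$, induction gives $\mathbb EH_t=\rho^tF_t$.

Finally, $D_n$ counts the split stores that stay active through hour $n$, so
$$\mathbb ED_n=\rho^{n+1}\Big(1+\sum_{j=1}^nF_j\Big)=\rho^{n+1}F_{n+2}.$$
With positive probability all stores stay active through hour $n$. In that event $H_t=F_t$, and exactly $F_{n+2}$ stores differ. ∎

### A.5 Lasting loss

*Proof of Theorem 5.* Write $L=42\alpha$ and form 14 groups of $3\alpha$ stores. A *batch* lasts 14 hours, called phases $0,\dots,13$. Its demands are $w,0,\bar w,w,0,\bar w$, followed by eight zeros. For $j=0,\dots,T-14$, every store in group $j\bmod14$ starts a batch in hour $j$. There is no other demand. These are lot streams with $\rho=1$.

We first compute the ranking. Let $c^*=c_b(4w-\bar w)$ and $\lambda^*=c^*-c_a$. Since $\bar w\le w\le2\bar w$,
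$$c_a<vc_b\le c^*-c_bw,\qquad c^*\le7c_b\bar w<4vc_b .$$
In phases 0 to 6 we have $m_t\ge8vc_b>c^*$, so full requests have index above $\lambda^*$.

Take $c\in[c^*-c_bw,\ c^*]$ and label savings by phase. A leftover $\bar w$ at the start of phase 6 or 7 either gets a driver before the batch ends or waits at least seven hours. Its additional cost is thus at least $\min\{c,7c_b\bar w\}=c$. Lemma 3 now gives, in turn,
$$\delta_6(\bar w)=\delta_5(\bar w)=c+c_b\bar w,\qquad\delta_4(w)=c_bw,\qquad\delta_3(w)=2c_bw,$$
$$\delta_2(\bar w)=c-c_b(2w-\bar w),\qquad\delta_1(w)=c^*-c_bw,\qquad\delta_0(w)=c^* .$$
By (1), the requests fall into three classes.

- *Urgent* requests have index above $\lambda^*$. They are the full requests and the partial requests of phases 5 and 6.
- *Opening* requests, in phase 0, have index exactly $\lambda^*$.
- The partial requests of phases 1 to 4 have index below $\lambda^*$.

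Suppose urgent requests are admitted and those of the third class are not. A store whose opening request is admitted makes urgent requests in phases 3 and 5. A store whose opening request is refused makes them in phases 2 and 5.

Let $N_t$ be the number of drivers used when exactly $\alpha$ opening requests are admitted in each hour $0,\dots,T-14$. For $5\le t\le T-14$ this gives $N_t=\alpha+2\alpha+\alpha+3\alpha=7\alpha$, against total demand $6v\alpha$. This proves part 1.

With this roster, the index policy produces exactly that allocation. Every action is optimal at driver cost $c^*$, and the pool is fully used. Hence $\Pi(N)=\mathcal L(\lambda^*;N)$, which proves part 2.

We next follow the augmented run through hour $T-14$. Let it admit $\alpha+u_t$ opening requests and refuse $k_t$ urgent requests in hour $t$. A refused urgent request returns as an urgent request in the next hour. If it is admitted then, nothing else changes. Indeed, a refused full load adds $v$ to the backlog and leaves the positions of the other requests unchanged, while a refused partial request moves from phase 5 to phase 6.

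Counting drivers gives $u_0=1$, $k_0=0$, and, with $u_t=0$ for $t<0$,
$$u_t-k_t=u_{t-2}-u_{t-3}-k_{t-1}\qquad(t\ge1).\tag{2}$$
Here $u_t\ge-\alpha$ and $k_t\ge0$, and $k_t>0$ forces $u_t=-\alpha$. These conditions determine $u_t$ and $k_t$. They describe the run provided that $u_t\le2\alpha$, so that the third class is never reached, and that no two consecutive hours have $k_t>0$. We solve (2) and verify both provisos.

Let $g_0=1$, $g_1=0$, $g_2=1$ and $g_t=g_{t-2}+g_{t-3}$. This sequence is non-decreasing from $t=1$, so $g_{2+3i}\ge2^i$. Let $\theta$ be the first odd $t$ with $g_t>\alpha$. Then
$$5\le\theta\le6+3\log_2\alpha .$$
We have $g_t\le\alpha$ for $t\le\theta-2$, and $g_{\theta-1}=g_{\theta-3}+g_{\theta-4}\le2\alpha$. For $t<\theta$, the solution of (2) is therefore $u_t=(-1)^tg_t$ and $k_t=0$. At $\theta$ it is $u_\theta=-\alpha$ and $k_\theta=g_\theta-\alpha$. We claim that for $t>\theta$,
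$$u_t=\alpha+u_{t-2}-u_{t-4},\ \ k_t=0\quad(t\text{ even}),\qquad u_t=-\alpha,\ \ k_t=u_{t-3}\quad(t\text{ odd}).\tag{3}$$
Substitution shows that (3) satisfies (2), using $k_\theta=g_{\theta-2}+g_{\theta-3}-\alpha$ at $t=\theta+1$.

To check the ranges, put $e=g_{\theta-3}-\alpha$ and $f=g_{\theta-1}-\alpha$. Along the even hours from $\theta-3$, the values $u_t-\alpha$ repeat the cycle
$$e,\quad f,\quad f-e,\quad-e,\quad-f,\quad e-f .$$
Each of $e$, $f$ and $f-e=g_{\theta-4}$ lies in $[-\alpha,\alpha]$. Hence $0\le u_t\le2\alpha$ in even hours, which confirms (3) and both provisos.

The cycle sums to zero, so any 12 consecutive hours in $\theta+1,\dots,T-14$ contain exactly $6\alpha$ urgent refusals. Consequently
$$\sum_{t\le T-14}k_t\ \ge\ \frac\alpha2\,(T-25-\theta)\ \ge\ \frac L{84}\,\big(T-15-3\log_2L\big).$$

It remains to price these refusals. Telescoping the Bellman equation at cost $c^*$ along the augmented run gives
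$$\mathcal L(\lambda^*;N^+)-\Pi(N^+)\ \ge\ \sum_{\ell,t}\big[c^*a_{\ell,t}+G_{\ell,t}(y_{\ell,t})-W_{\ell,t}(s_{\ell,t})\big],$$
and every term is non-negative. In an hour with $k_t>0$ we have $k_{t-1}=0$, so each store has at most one urgent request. A refused one contributes its saving minus $c^*$. This is $c_b\bar w$ for a partial request and, by Lemma 1(b), $vc_b$ for a full one. Since $\mathcal L(\lambda^*;N^+)=\Pi(N)+\lambda^*$ and $\lambda^*<4vc_b$, part 3 follows. ∎

### A.6 The duality gap

*Proof of Corollary 1.* The relaxed solution admits an initial segment of the ranking in every hour. On each demand path it is therefore the index policy run with roster $(Z_t)$.

Pass from $(Z_t)$ to $(N_t)$ one driver-hour at a time. The distance $\sum_\ell\lceil|s_\ell-s'_\ell|/v\rceil$ satisfies the triangle inequality. By Theorem 2, its value after hour $t$ is at most
$$\sum_{u\le t}F_{t-u+2}\,|Z_u-N_u|,$$
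and for $v=1$ each Fibonacci factor can be replaced by one. Summed over $t$, its mean is at most $\sigma C_T$.

Since $h_t\le q+c_{\rm lost}$, the expected backlog costs of the two systems differ by at most $v(q+c_{\rm lost})\sigma C_T$. The index policy uses at most $N_t$ drivers, so its expected wages exceed those of the relaxed solution by at most $c_a\sigma T$. Finally, $\mathcal L(\lambda;N)$ exceeds the relaxed solution's expected profit at wage $c_a$ by $\lambda\sum_t(N_t-\mathbb EZ_t)\le\lambda\sigma T$. Adding these three bounds proves the inequality.

In the relaxed solution, a store takes drivers in hour $t$ only if $c_a+\lambda\le m_t$. If $t\ge1$, it then took every request of non-positive position in hour $t-1$, because $m_{t-1}>m_t$. Its backlog is thus below $x_{\max}+v$. Its position is also below $x_{\max}+v$, by Theorem 1. So $Z_t$ is a sum of $L$ independent terms in $[0,2\kappa+2]$, and its standard deviation is at most $(\kappa+1)\sqrt L$. This gives the bound on $\sigma$.

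For the last claim, take the instance of Theorem 5 with roster $N^+$ and $\lambda=\lambda^*$. Its base run is a relaxed solution of the required form, so $\sigma=1$. At $T=\lceil3\log_2L\rceil+19$, the gap is at least a constant multiple of $L$, and hence of $2^{T/3}$. ∎
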